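\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}

\title{How Many Samples Is an Outlook Worth?\\
A Four-Thirds Law for Overlapping Gaussian Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many target samples can be saved by a second outlook, that is, by unpaired data for the same task in another feature space.
We consider $c$ Gaussian classes in $\R^d$ with means in the unit ball, covariance spectra in $[1/\kappa,1]$, and pairwise Kullback--Leibler divergences at most $K$.
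Suppose an algorithm knows the task exactly up to a rotation and receives $n$ target samples, where $3\le\log\kappa\le\sqrt n$.
We show that a learner with no second outlook comes within $\epsilon$ of this algorithm's worst-case error over rotations using $(n\log\kappa)^{4/3}$ samples, times a polynomial in $c$, $K$, $1/\epsilon$ and $\log(nd)$.
We also construct two-class tasks with constant $K$ on which $\Omega((n\log\kappa)^{4/3}/\log^2 n)$ samples are necessary.
The dependence on both $n$ and $\kappa$ is therefore tight up to factors polylogarithmic in $nd$.
The bounds concern sample size, not running time.
\end{abstract}

\section{Introduction}
A learner who is short of data for a task often has plenty of data for the same task in a different representation.
\citet{HM} call such representations \emph{outlooks}.
Their MOMAP algorithm carries a source outlook into the target space by matching class means and principal directions.
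For Gaussian classes, they study the number of samples needed to estimate the matching rotations.

The mapping itself has to be learned from target samples, and those samples could have been used to learn the classifier directly.
It is therefore not clear how much an outlook saves, or how much more a better algorithm could save.
We examine the most favorable case, in which the source has unlimited data and differs from the target only by an unknown rotation.
If the best algorithm for this case uses $n$ target samples, how many does a learner with no source need?

We answer this question for Gaussian classes that overlap, in the sense that their pairwise divergences are bounded.
Let the covariance spectra lie in $[1/\kappa,1]$, with $3\le\log\kappa\le\sqrt n$.
For a fixed number of classes and fixed accuracy, the worst-case answer is
\[
(n\log\kappa)^{4/3},
\]
up to factors polylogarithmic in $n$ and the dimension.
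In particular, when $\kappa$ and the dimension are polynomial in $n$, an outlook can reduce a sample size of $N$ to about $N^{3/4}$, and no algorithm can reduce it further.
When $\kappa=\exp(n^\beta)$ with $0<\beta\le1/2$, the exponent $4/3$ becomes $\frac43(1+\beta)$.

The limit on the savings comes from a compression result: whatever $n$ samples can exploit about a task has a description of about $(n\log\kappa)^{4/3}$ bits.
A learner with no source can try every such description.
The matching example uses a two-stage mapping.
It first matches principal directions, and then uses the labels to choose a rotation inside each eigenspace.

\section{Related work}
The question is connected to feature alignment, to rotation invariant learning, and to competitive testing.

In feature alignment, the closest result is that of \citet{HRS}, who align two Gaussian samples whose features differ by a permutation.
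At constant accuracy, about $d\log d$ target samples suffice when the source is large, whereas estimating the covariance takes about $d^2$.
A rotation has order $d^2$ parameters, as many as the covariance itself, so a parameter count gives no savings in our setting.
For a single centered Gaussian, a rotated source reveals only the spectrum, and \citet{YXWB} use an oracle that knows the spectrum as a benchmark for covariance estimation.
With several classes the source also reveals their relative position, which is what our example exploits.

For rotation invariant learners, \citet{Ng} and \citet{LZA} prove lower bounds of order $d$ and $d^2$ on tasks that are easy once the coordinates are known.
We use their observation that invariance amounts to facing every rotated copy of the task.
Our comparison is different: neither of our two learners knows the coordinates, and one of them knows everything else.

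This form of comparison comes from competitive testing.
\citet{ADJOPS} classify sequences over a discrete alphabet against an algorithm that knows the distributions up to relabeling.
They show that about $n^{3/2}$ samples suffice to match its accuracy with $n$ samples, and that about $n^{7/6}$ may be necessary.
\citet{GKN} study the analogous value of an isomorphic copy of the input in query complexity.
For Gaussian classes under rotations, we know of no earlier subquadratic bound of this kind, and none that determines the dependence on the condition number.

Several of our tools are standard.
We use the second moment method for mixtures \citep{IS} and the passage from divergence covers to prediction \citep{YB}.
Our eigenvector bound uses gap-weighted norms, as in the relative perturbation theory of \citet{JW}.
The new steps are the iterated compression of a task and the example that matches it.

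\section{Learning With and Without a Source}

\subsection{Problem Setting}
A \emph{task} $P$ is a distribution on $\R^d\times\{1,\dots,c\}$, where $c\ge2$.
Class $a$ has weight $\pi_a$ and law $P_a=\N(\mu_a,\Sigma_a)$.
We write $\err_P(f)$ for the misclassification probability of $f$.
For $R\in O(d)$, let $RP$ be the law of $(Rx,y)$ when $(x,y)\sim P$.
As in \citet{HM}, rotations include reflections.

An unlimited source reveals $P$, and the target is $RP$ for an unknown $R$.
The best error attainable from $n$ labeled target samples is
\begin{equation}\label{eq:rn}
r_n(P)=\inf_{\mathcal A}\ \sup_{R\in O(d)}\ \E_{S\sim(RP)^n}\,\err_{RP}(\mathcal A(S)).
\end{equation}
The infimum is over randomized algorithms, and is taken separately for each $P$.
A \emph{single outlook learner} sees only target samples and must handle a whole family of tasks.

\subsection{Guessing the source}
Let $Q_P=\int (RP)^{2n}\,dR$ be the law of $2n$ samples under one common Haar-distributed rotation.
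Let $q_P(x,a\mid S_t)$ be the conditional density, under $Q_P$, of sample $t+1$ given the first $t$ samples $S_t$.
Algorithm~\ref{alg:guess} replaces the source by a finite list $\mathcal C$ of candidates.
The list is fixed before any data are seen, and is constructed in Lemma~\ref{lem:cover}.

\begin{algorithm}[ht]
\caption{\emph{GuessSource}}\label{alg:guess}
\begin{algorithmic}
\STATE \textbf{Input:} $N>2n$ labeled target samples.
\FOR{$P'\in\mathcal C$ and $t=n,\dots,2n-1$}
\STATE Let $f_{P',t}(x)$ be the smallest label $a$ that maximizes $q_{P'}(x,a\mid S_t)$.
\ENDFOR
\STATE \textbf{Output:} the rule $f_{P',t}$ with the fewest errors on the last $N-2n$ samples.
\end{algorithmic}
\end{algorithm}

\subsection{Using the source}
Algorithm~\ref{alg:refine} is designed for two equally likely centered classes, with source covariances $D$ and $D^{1/2}(I+E)D^{1/2}$.
Here $D$ is diagonal with nonincreasing entries.
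As in MOMAP, principal directions are matched in order.
This leaves a rotation inside each eigenspace of $D$ undetermined, and the labels are used to choose it.

\begin{algorithm}[ht]
\caption{\emph{MatchAndRefine}}\label{alg:refine}
\begin{algorithmic}
\STATE \textbf{Input:} $D$, $E$, and $n$ labeled target samples.
\STATE Take the first $\lfloor n/5\rfloor$ inputs of class 1 from the first half of the sample. If there are fewer, output any rule.
\STATE Write their second moment matrix as $\hat U\hat\Lambda\hat U^T$, with decreasing eigenvalues.
\STATE Represent each input $x$ by $\hat z=\hat\Lambda^{-1/2}\hat U^Tx$.
\STATE For orthogonal $O$ commuting with $D$ and $\theta\in\R$, let $f_{O,\theta}$ predict class 2 iff $\hat z^TOEO^T\hat z>\theta$.
\STATE \textbf{Output:} the rule $f_{O,\theta}$ with the fewest errors on the second half of the sample.
\end{algorithmic}
\end{algorithm}

\section{Extension to Multiple Outlooks}
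The quantity $r_n(P)$ also limits algorithms that use many source outlooks, of any dimensions and distributions.
It is enough that the source data are independent of the target sample and that their law does not depend on the target's orientation $R$.
An algorithm in \eqref{eq:rn} can then generate those data internally.

The same holds for richer classes of mappings.
A guarantee for all affine maps, or for the class-by-class rigid motions of MOMAP, covers in particular a rotation common to all classes.
Theorem~\ref{thm:upper} below therefore limits these settings as well.
Every target sample that an algorithm uses, labeled or not, counts toward $n$.

\section{Analysis}
In this section we bound the value of an outlook and show that the bound is attained.
The letter $C$ denotes absolute constants, which may change between occurrences.
We write $\ell=\log\kappa$.

\subsection{A limit on all multiple outlook algorithms}
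\begin{assumption}[Overlapping Gaussian classes]\label{ass}
For given $K\ge1$ and $\ell\ge3$, and all classes $a,a'$,
\[
\|\mu_a\|\le1,\qquad e^{-\ell}I\preceq\Sigma_a\preceq I,\qquad \KL(P_a\|P_{a'})\le K .
\]
\end{assumption}
The upper bounds on $\mu_a$ and $\Sigma_a$ follow from the normalization $\|\E xx^T\|\le1$ that \citet{HM} impose on each class.
No eigenvalue gaps are required, and the class weights are arbitrary.

\begin{theorem}\label{thm:upper}
Let $3\le\ell\le\sqrt n$, $\epsilon\in(0,1)$ and $L=cK\log(nd)/\epsilon$.
There is a list $\mathcal C$, depending only on $c,d,K,\ell,n,\epsilon$, such that Algorithm~\ref{alg:guess} with
\[
N\ge L^{C}(n\ell)^{4/3}
\]
samples has expected error at most $r_n(P)+\epsilon$ on every task $P$ satisfying Assumption~\ref{ass}.
\end{theorem}

The proof is in Appendix~\ref{app:upper}.
The theorem gives a lower bound for every family of such tasks.
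Suppose that single outlook learners need $N^*$ samples to come within $2\epsilon$ of the Bayes error on the family.
If a multiple outlook algorithm comes within $\epsilon$, for all rotations, using $n\ge\ell^2$ target samples, then
\[
n\ \ge\ \frac{(N^*)^{3/4}}{\ell\,L^{C}} .
\]

The following informal count explains the exponent.
In dimension $k$, rounding the logarithms of the eigenvalues to multiples of $k^{-1/2}$ changes a Gaussian by a bounded divergence.
Up to bounded perturbations, the classes thus share a covariance with $B=\ell\sqrt k$ eigenspaces.
Only the perturbations carry information about rotations within these spaces, and $n$ samples supply $O(n)$ bits of it.
Locating $j$ directions in one space costs about $j^2$ bits or more, so at most about $\sqrt{nB}$ directions can be located in total.
We average over the other directions and repeat the argument on those that remain.
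The dimension stops decreasing at $k=(n\ell)^{2/3}$, which leaves $k^2=(n\ell)^{4/3}$ parameters.

\subsection{Tasks that attain the limit}
\begin{theorem}\label{thm:lower}
There are absolute constants $K_0,n_0$ such that the following holds for all $n\ge n_0$ and $3\le\ell\le\sqrt n$.
For some $d\le n$ there is a family $\mathcal F$ of tasks in $\R^d$, with two equally likely centered classes satisfying Assumption~\ref{ass} for $K=K_0$, such that:
\begin{enumerate}
\item Algorithm~\ref{alg:refine} has expected error at most $0.01$ for every $P\in\mathcal F$ and every rotation. In particular, $r_n(P)\le0.01$.
\item Every single outlook learner with $N\le(n\ell)^{4/3}/(C\log^2n)$ samples has expected error at least $0.49$ on some $P\in\mathcal F$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.
The example uses a rotation common to both classes.
We do not claim these savings when the classes are rotated separately.

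\subsection{The role of overlap}
\begin{remark}
For two classes, the divergence bound follows from a positive Bayes error $p$.
Let $\theta_i$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and let $u=\mu_1-\mu_2$.
The Bhattacharyya bound gives
\[
u^T(\Sigma_1+\Sigma_2)^{-1}u+\sum_i\log\Big(1+\frac{\theta_i+\theta_i^{-1}-2}{4}\Big)\le4\log\frac1p .
\]
The sum of the two divergences is $\frac12u^T(\Sigma_1^{-1}+\Sigma_2^{-1})u+\frac12\sum_i(\theta_i+\theta_i^{-1}-2)$.
Hence one may take $K=Cp^{-5}$ in general, and $K=O(\log(1/p))$ for fixed $\ell$.
\end{remark}

With more classes, the divergence bound cannot simply be dropped, because distant classes can serve as landmarks for the rotation.

\begin{proposition}\label{prop:six}
For infinitely many $n$ there is a family of six-class centered Gaussian tasks, in dimension at most $n$ and with covariance spectra in $[1/3,1]$, such that $r_n(P)\le0.02$ throughout the family, while every single outlook learner with at most $n^2/C$ samples has expected error at least $0.48$ on some member.
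\end{proposition}
The proof is in Appendix~\ref{app:six}.

\section{Future Work}
Both of our algorithms perform an exhaustive search, and the savings available in polynomial time may be different.
We also do not know whether the divergence bound can be removed when there are only two classes.
Finally, our source is unlimited.
It would be useful to know how the value of an outlook grows with the number of source samples.

\appendix
\section{Appendix}

\subsection{Lemmas used in both proofs}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.
The R\'enyi divergence $D_2(Q\|Q')=\log\int (dQ)^2/dQ'$ dominates $\KL(Q\|Q')$ and satisfies the data processing inequality.
For symmetric $A$ with $\|A\|\le1/2$ and orthogonal $U$, put
\[
A_U=UAU^T,\qquad F_A(U)=-\log\det(I-AA_U).
\]

\begin{lemma}[Prediction]\label{lem:pred}
Let $Q,Q'$ be laws of $2n$ labeled samples with $\KL(Q\|Q')\le\eta^2n/2$.
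Then for some $t\in\{n,\dots,2n-1\}$ the conditional densities of sample $t+1$ satisfy
$\E_Q\|q(\cdot\mid S_t)-q'(\cdot\mid S_t)\|_1\le\eta$.
\end{lemma}
\begin{proof}
By the chain rule, one of these $n$ steps has expected conditional divergence at most $\eta^2/2$.
Apply the inequalities of Pinsker and Jensen.
\end{proof}

\begin{lemma}[Second moment]\label{lem:second}
Let $U$ be Haar distributed on a compact subgroup of $O(d)$, and let the tasks $P'$ and $P^U$ all have the same class weights.
Suppose that for each class $a$ an invertible affine map, not depending on $U$, takes $P'_a$ to $\N(0,I)$ and $P^U_a$ to $\N(0,I+UA_aU^T)$, where $\|A_a\|\le1/2$.
Then
\[
D_2\big(\E_U(P^U)^{2n}\,\big\|\,(P')^{2n}\big)\le\max_a\log\E\, e^{nF_{A_a}(U)} .
\]
\end{lemma}
\begin{proof}
By Gaussian integration, the likelihood ratios of $\N(0,I+A)$ and $\N(0,I+A')$ with respect to $\N(0,I)$ have inner product $\det(I-AA')^{-1/2}$.
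Condition on the labels, and let $n_a$ be the class counts.
If $U,U'$ are independent Haar elements, then $U^TU'$ is Haar distributed.
The conditional second moment is therefore $\E\prod_a e^{n_aF_{A_a}(U)/2}$.
Apply H\"older's inequality with weights $n_a/(2n)$, and average over the labels.
\end{proof}

Let $\Pi_b$ be projections onto mutually orthogonal subspaces of dimensions $m_b\ge3$, and let $V$ be the orthogonal complement of their sum.
Let $H=\prod_bSO(m_b)$ act on these subspaces and fix $V$ pointwise.
For $U$ Haar distributed on $H$,
\begin{equation}\label{eq:avg}
\bar X:=\E\,UXU^T=\Pi_VX\Pi_V+\sum_b\frac{\tr(\Pi_bX)}{m_b}\Pi_b ,
\end{equation}
where $\Pi_V$ is the projection onto $V$.
The group $SO(m)$ with the Frobenius metric satisfies a logarithmic Sobolev inequality with constant $C/m$ \citep[Chapter~5]{Mec}.
By tensorization and Herbst's argument, for smooth $f$ on $H$ and all real $t$,
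\begin{equation}\label{eq:conc}
\sup_U\sum_b\frac{\|\nabla_bf(U)\|_F^2}{m_b}\le v
\quad\Longrightarrow\quad
\log\E\, e^{t(f-\E f)}\le Cvt^2 .
\end{equation}
Here $\nabla_b$ is the gradient along factor $b$.
In particular, the variance of $f$ is at most $Cv$.

\begin{lemma}[Hidden perturbations]\label{lem:hide}
Let $A$ be symmetric with $\|A\|\le1/2$ and $\bar A=0$, and let $t\ge0$.
\begin{enumerate}
\item[(a)] With $s=\|A\|_F$ and $\sigma^2=\max_b\|\Pi_bA\|^2/m_b$, we have
$\log\E\, e^{tF_A}\le C(t\sigma s^3+t^2\sigma^2s^2)$.
\item[(b)] There is an absolute constant $h_0>0$ such that, if $H=SO(m)$ acts on the whole space $\R^m$ and $\|A\|\le h\le h_0$, then
$\log\E\, e^{tF_A}\le C(t+t^2)h^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y$ be symmetric and let $\Omega$ belong to the Lie algebra of $H$.
The derivative of $\tr(YA_U)$ in the direction $\Omega U$ is $\tr(\Omega(A_UY-YA_U))$.
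Its gradient along factor $b$ thus has norm at most
$2\|\Pi_bA_UY\Pi_b\|_F\le2\|\Pi_bA\|\,\|Y\Pi_b\|_F$.
It follows that
\begin{equation}\label{eq:lin}
\tr(YA_U)\ \text{ has mean zero and satisfies \eqref{eq:conc} with }\ v=4\sigma^2\|Y\|_F^2 .
\end{equation}
The derivative of $F_A$ at $U$ is given by the same formula, with the symmetric matrix $Y=\sum_{k\ge0}(AA_U)^kA$.
Since $\|Y\|_F\le4s/3$, we obtain
\begin{equation}\label{eq:mgf}
\log\E\, e^{tF_A}\le t\,\E F_A+Ct^2\sigma^2s^2 .
\end{equation}
It remains to bound the mean.

(a) Let $Ae_i=\alpha_ie_i$ for an orthonormal basis $(e_i)$.
By \eqref{eq:lin}, $\E(e_i^TA_Ue_j)^2\le C\sigma^2$, so
\[
\E\|AA_UA\|_F^2=\sum_{i,j}\alpha_i^2\alpha_j^2\,\E(e_i^TA_Ue_j)^2\le C\sigma^2s^4 .
\]
In the expansion $F_A=\sum_{k\ge1}\tr((AA_U)^k)/k$, the first term has mean zero.
For $k\ge2$,
\[
|\tr((AA_U)^k)|\le\|AA_UA\|_F\,\|A_U(AA_U)^{k-2}\|_F\le4^{2-k}s\,\|AA_UA\|_F .
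\]
Summing gives $\E F_A\le C\sigma s^3$.

(b) Here $\sigma^2\le h^2/m$ and $s^2\le mh^2$, so the last term of \eqref{eq:mgf} is at most $Ct^2h^4$.
Let $g$ be the density of $\E_U\N(0,I+A_U)$ with respect to $\N(0,I)$.
As in Lemma~\ref{lem:second}, $\|g\|_2^2=\E\, e^{F_A/2}$.
The generating function of the Hermite coefficients of $g$ is
\[
\E_{x\sim\N(0,I)}\,g(x)e^{z^Tx-\|z\|^2/2}=\E_U\, e^{z^TA_Uz/2}=\sum_{k\ge0}\beta_k\frac{(\|z\|^2/2)^k}{k!},
\]
where $\beta_k=\E(u^TA_Uu)^k$ for any unit vector $u$.
By Parseval's identity, $\|g\|_2^2=\sum_k\omega_k\beta_k^2$, with weights $\omega_k$ that depend only on $m$ and $k$.
This identity does not use $\bar A=0$.
Applying it to $A=\rho I$ gives $\sum_k\omega_k\rho^{2k}=(1-\rho^2)^{-m/2}$, so $\omega_0=1$ and, for $k\ge1$,
\[
\omega_k=\binom{m/2+k-1}{k}\le\big(e(1+m/k)\big)^k .
\]
For our $A$ we have $\beta_1=0$.
The bound $|u^TA_Uu|\le h$ and the sub-Gaussian bound \eqref{eq:lin} give $\beta_k^2\le h^{2k}\min(1,Ck/m)^k$.
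Hence $\|g\|_2^2\le1+\sum_{k\ge2}(Ch^2)^k\le1+Ch^4$ if $h_0$ is small enough.
Jensen's inequality now gives $\E F_A\le Ch^4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first carry out one round of compression, and then iterate it to construct $\mathcal C$.
In this subsection $\Gamma$ denotes quantities of the form $(cK)^C$, which may change between occurrences.

\begin{lemma}[One round]\label{lem:round}
Let $P$ satisfy Assumption~\ref{ass} in dimension $k\ge1$, and let $\delta\in(0,1)$.
There are a subspace $V$ containing the means, a compact group $H\subseteq O(k)$, and a task $P'$ with the same weights and means as $P$, such that:
\begin{enumerate}
\item[(i)] $\dim V\le\Gamma\big(\ell k^{1/2}+\delta^{-1}(n\ell)^{1/2}k^{1/4}\big)$.
\item[(ii)] Each $\Sigma'_a$ is the direct sum of the compression of $\Sigma_a$ to $V$ and a matrix $\diag(\lambda_{ai})_i$, written in a common orthonormal basis of $V^\perp$.
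Moreover, $\lambda_{ai}\in[e^{-\ell},1]$ and $\sum_{a,i}\log^2(\lambda_{ai}/\lambda_{1i})\le\Gamma$.
\item[(iii)] $D_2\big(\E_{U\in H}(UP)^{2n}\,\|\,(P')^{2n}\big)\le\Gamma\delta n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $[-\ell,0]$ into $B\le2\ell\sqrt k$ intervals of length at most $k^{-1/2}$.
Let $W_b$ be spanned by the eigenvectors of $\Sigma_1$ whose log-eigenvalues lie in interval $b$, and put $k_b=\dim W_b$.
Let $D$ act on $W_b$ as the exponential of the right endpoint of that interval.
Write
\[
G_a=D^{-1/2}\Sigma_aD^{-1/2}=I+E_a .
\]
Then $e^{-1}I\preceq G_1\preceq I$ and $\|E_1\|_F\le1$.
By the divergence bound, the eigenvalues $\theta_i$ of $G_1^{-1/2}G_aG_1^{-1/2}$ satisfy $\sum_i(\theta_i+\theta_i^{-1}-2)\le4K$.
Thus $\theta_i\in[1/(6K),6K]$ and $\sum_i(\theta_i-1)^2\le24K^2$, which gives
\begin{equation}\label{eq:G}
(17K)^{-1}I\preceq G_a\preceq6KI,\qquad\|E_a\|_F\le6K .
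\end{equation}

\emph{The subspace.}
Put $M=\sum_aE_a^2$ and $\tau=1/(136K)$.
Let $Z$ be spanned by the means and by the eigenvectors of $M$ with eigenvalue above $\tau^2$.
Both $\tr M$ and $\dim Z$ are at most $\Gamma$.
Let $M_b$ be the compression of $M$ to $W_b$.
Let $V_b\subseteq W_b$ be spanned by the projection of $Z$ onto $W_b$ and by the eigenvectors of $M_b$ with eigenvalue above $\delta^2k_b/n$.
If $\dim V_b>k_b/2$ or $k_b<6$, enlarge $V_b$ to $W_b$.
Set $V=\bigoplus_bV_b$, which contains $Z$.

Suppose that $M_b$ has $j$ eigenvalues above the threshold.
Then $j\le k_b$ and $j\delta^2k_b/n\le\tr M_b$, so $j\le\delta^{-1}\sqrt{n\tr M_b}$.
Consequently
\[
\dim V\le\sum_b\Big(5+2\dim Z+2\delta^{-1}\sqrt{n\tr M_b}\Big)\le\Gamma B+2\delta^{-1}\sqrt{nB\tr M},
\]
which proves (i).

\emph{The new task.}
For each $b$ with $V_b\ne W_b$, let $\Pi_b$ project onto the orthogonal complement of $V_b$ in $W_b$.
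Its rank $m_b$ is at least $\max(3,k_b/2)$.
If there is no such $b$, take $P'=P$ and $H$ trivial.
Otherwise let $H=\prod_bSO(m_b)$ and $\Sigma'_a=\bar\Sigma_a$.
By \eqref{eq:avg}, $\Sigma_a'$ has the form stated in (ii), and averaging preserves the spectral bounds.
On the range of $\Pi_b$,
\[
\frac{\lambda_{ai}}{\lambda_{1i}}=\frac{1+e_{ab}}{1+e_{1b}},\qquad\text{where } e_{ab}=\frac{\tr(\Pi_bE_a)}{m_b}.
\]
We have $\sum_bm_be_{ab}^2\le\|E_a\|_F^2$, and \eqref{eq:G} gives $|\log(1+e_{ab})|\le17K|e_{ab}|$.
This proves (ii).

\emph{The divergence.}
The group $H$ fixes the means and commutes with $D$ and $\bar G_a$.
Hence the map $x\mapsto\bar G_a^{-1/2}D^{-1/2}(x-\mu_a)$ takes $P'_a$ to $\N(0,I)$ and $(UP)_a$ to $\N(0,I+UA_aU^T)$, where
\[
A_a=\bar G_a^{-1/2}(E_a-\bar E_a)\bar G_a^{-1/2},\qquad\bar A_a=0,\qquad\|A_a\|_F\le\Gamma .
\]
For a unit vector $u\perp V$ we have $\|E_au\|^2\le u^TMu\le\tau^2$.
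So $X=E_a-\Pi_VE_a\Pi_V$ has norm at most $2\tau$.
Since $E_a-\bar E_a=X-\bar X$, we get $\|A_a\|\le17K\cdot4\tau=1/2$.

By the choice of $V_b$,
\[
\|\Pi_bE_a\|^2\le\|\Pi_bM\Pi_b\|\le\delta^2k_b/n\le2\delta^2m_b/n .
\]
The projection $\Pi_b$ commutes with $H$ and with $\bar G_a$, so $\|\Pi_bA_a\|\le34K\|\Pi_bE_a\|$.
Lemma~\ref{lem:hide}(a) thus applies with $\sigma^2\le\Gamma\delta^2/n$ and $t=n$.
By Lemma~\ref{lem:second}, the divergence in (iii) is at most $\Gamma(\delta\sqrt n+\delta^2n)\le\Gamma\delta n$.
\end{proof}

\begin{lemma}[A short list of sources]\label{lem:cover}
In the setting of Theorem~\ref{thm:upper}, there is a list $\mathcal C$ with $\log|\mathcal C|\le L^C(n\ell)^{4/3}$ such that every $P$ satisfying Assumption~\ref{ass} has $\KL(Q_P\|Q_{P'})\le\epsilon^2n/8$ for some $P'\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $\delta=L^{-C_0}$ for a large absolute constant $C_0$.
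We construct tasks $P=P^{(0)},P^{(1)},\dots,P^{(T+2)}$ such that
\begin{equation}\label{eq:step}
D_2(Q_{P^{(j)}}\|Q_{P^{(j+1)}})\le\Gamma\delta n\quad\text{for every }j .
\end{equation}
A bound of the form (iii) in Lemma~\ref{lem:round} implies \eqref{eq:step}, by applying a common Haar rotation to the samples and using data processing.

\emph{Shrinking the core.}
We maintain a subspace, called the core, which is initially $\R^d$.
On the core, the current task agrees with the marginal of $P$, so it satisfies Assumption~\ref{ass}.
Given the label, the coordinates outside the core are centered, and are independent of each other and of the core.
A round applies Lemma~\ref{lem:round} to the core, leaves the other coordinates unchanged, and makes $V$ the new core.
The unchanged coordinates do not affect the divergence.

With $\Gamma$ as in (i), put $k_*=(2\Gamma/\delta)^2(n\ell)^{2/3}$.
Since $\ell\le\sqrt n$, we have $\ell^2\le(n\ell)^{2/3}$.
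If the core has dimension $xk_*$ with $x\ge1$, each of the two terms in (i) is then at most $\frac12k_*\sqrt x$.
So a round replaces $x$ by at most $\sqrt x$.
We stop once the dimension is at most $2k_*$.
The number $T$ of rounds satisfies $2^T\le2\log_2(2d)$.

\emph{Grouping the other coordinates.}
Their variances now satisfy $\sum_{a,i}\log^2(\lambda_{ai}/\lambda_{1i})\le\Gamma T$.
Put $h=\delta/\sqrt n$.
At most $\Gamma T/h^2$ coordinates have $\max_a|\log(\lambda_{ai}/\lambda_{1i})|>h$, and each of these forms its own group.
Divide $[-\ell,0]$ into $\lceil\ell/h\rceil$ intervals of length at most $h$, and group the remaining coordinates by the interval containing $\log\lambda_{1i}$.
Split groups of size two into singletons.
There are at most $L^Cn$ groups in total.

For each class, replace the variances in each group by their average.
On a group of size at least three, the resulting relative perturbation $A_a$ has trace zero and norm at most $e^{3h}-1\le4h\le h_0$.
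Rotate these groups by independent Haar elements of their special orthogonal groups.
Then $F_{A_a}$ is a sum of independent terms, one for each group.
Lemmas~\ref{lem:second} and~\ref{lem:hide}(b) bound the divergence by
\[
C(\ell/h)n^2h^4=C\delta^3\ell\sqrt n\le C\delta n .
\]
This defines $P^{(T+1)}$.

\emph{Rounding.}
Rotating a task does not change its law $Q_P$.
We may therefore place the core first, with $\Sigma_1$ diagonal on it, and list the groups consecutively.
On the core, obtain a diagonal matrix $D$ by rounding each log-eigenvalue of $\Sigma_1$ up to an integer.
The matrices $G_a=D^{-1/2}\Sigma_aD^{-1/2}$ again satisfy the spectral bounds in \eqref{eq:G}, and $\|D^{-1/2}\mu_a\|\le e^{\ell/2}$.

Let $\eta=(ndL)^{-C_1}$, where $C_1$ is large in terms of $C_0$.
Round the entries of $G_a$, the entries of $D^{-1/2}\mu_a$, and the log-variances of the groups to multiples of $\eta$.
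Take weights $\pi'_a$ proportional to $\lfloor\pi_a/\eta\rfloor+1$, so that $\pi_a\le(1+c\eta)\pi'_a$.
Call the result $P^{(T+2)}$.
After an affine map that standardizes a rounded class, the unrounded class is $\N(u,I+A)$ with $\|u\|,\|A\|_F\le CKd\eta$.
We have
\[
D_2\big(\N(u,I+A)\,\|\,\N(0,I)\big)=u^T(I-A)^{-1}u-\tfrac12\log\det(I-A^2).
\]
So rounding costs at most $\delta$ per labeled sample, and \eqref{eq:step} holds for this step too.

Let $\mathcal C$ be the set of all tasks $P^{(T+2)}$ that can arise.
Each is determined by the core dimension, $D$, the group sizes and the rounded numbers.
Hence
\[
\log|\mathcal C|\le Cc\,(k_*^2+L^Cn)\log(ndL)+Cc\,k_*\ell\le L^C(n\ell)^{4/3}.
\]

\emph{Combining the steps.}
The Donsker--Varadhan inequality gives
$\E_Q\log(dQ'/dQ'')\le\KL(Q\|Q')+D_2(Q'\|Q'')$, and therefore
\[
\KL(Q\|Q'')\le2\KL(Q\|Q')+D_2(Q'\|Q'') .
\]
By induction and \eqref{eq:step},
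\[
\KL(Q_P\|Q_{P^{(T+2)}})\le2^{T+2}\Gamma\delta n\le8\log_2(2d)\,\Gamma\delta n .
\]
This is at most $\epsilon^2n/8$ when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $P'$ from Lemma~\ref{lem:cover}, and then $t$ from Lemma~\ref{lem:pred} with $\eta=\epsilon/2$.
Consider predicting the label of sample $t+1$ under $Q_P$.
The rule that maximizes $q_P(x,a\mid S_t)$ is optimal.
Its error is at most $r_n(P)$, because $t\ge n$ and an average over $R$ is at most a supremum.
Maximizing $q_{P'}$ instead increases the error by at most the expected $L^1$ distance between the two densities, which is at most $\epsilon/2$.

The prediction $f_{P',t}(x)$ is unchanged when $S_t$ and $x$ are rotated together.
Its expected error is thus the same on every task $RP$, and equals its error under $Q_P$.
So $\E\err_P(f_{P',t})\le r_n(P)+\epsilon/2$.

Given the first $2n$ samples, the algorithm chooses among $n|\mathcal C|$ fixed rules.
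By Hoeffding's inequality and a union bound, its expected error exceeds that of the best of them by at most $C\sqrt{\log(2n|\mathcal C|)/(N-2n)}$.
For the stated $N$ this is at most $\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $s=300$, and let $d$ be even and larger than a suitable absolute constant.
Let $\mathcal E$ be the set of symmetric $d\times d$ matrices with eigenvalues $\pm s/\sqrt d$, each of multiplicity $d/2$.
Its members have $\|E\|_F=s$ and $\|E\|\le1/2$.
Given $D\succ0$, let $P^E$ be the task with equally likely classes and input $x=D^{1/2}z$, where
\[
z\sim\N(0,I)\ \text{ in class 1},\qquad z\sim\N(0,I+E)\ \text{ in class 2}.
\]
The two divergences between the classes sum to $\frac12\tr(E^2(I+E)^{-1})\le s^2$, so we take $K_0=s^2$.

\begin{lemma}\label{lem:pair}
For every $D\succ0$ the following hold.
\begin{enumerate}
\item[(a)] If $E\in\mathcal E$, $\|X\|\le2$ and $\|X-I\|_F\le\sqrt d/6$, then some threshold on $(Xz)^TE(Xz)$ has error at most $0.002$ on $P^E$.
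\item[(b)] Every learner with $N\le d^2/C$ samples has expected error at least $0.49$ on $P^E$ for some $E\in\mathcal E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $Y=X^TEX$ satisfies $\|Y-E\|_F\le3\|E\|\,\|X-I\|_F\le s/2$.
The mean of $z^TYz$ in class 2 exceeds its mean in class 1 by $\tr(YE)\ge s^2/2$.
Its variance in either class is at most $2(3/2)^2\|Y\|_F^2\le11s^2$.
By Chebyshev's inequality, the midpoint threshold has error at most $176/s^2<0.002$.

(b) We may assume $N\ge d$, since extra samples can be ignored.
Fix $E_0\in\mathcal E$ and draw $E=UE_0U^T$ with $U$ Haar distributed on $SO(d)$.
Let $P^0$ be the task with $E=0$.
Lemmas~\ref{lem:second} and~\ref{lem:hide}(a), with $\sigma=s/d$, give
\[
\KL\big(\E(P^E)^{2N}\,\|\,(P^0)^{2N}\big)\le Cs^4\Big(\frac Nd+\frac{N^2}{d^2}\Big)\le\frac{Cs^4N^2}{d^2}.
\]
By Lemma~\ref{lem:pred}, for some $t\ge N$ the conditional law of sample $t+1$ is within expected $L^1$ distance $Cs^2\sqrt N/d$ of $P^0$.
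Every classifier has error $1/2$ on $P^0$.
So any rule based on the first $N$ samples has average error at least $1/2-Cs^2\sqrt N/d$, which is at least $0.49$ in the stated range.
\end{proof}

We now choose $D$.
For positive integers $p,w$, set
\[
m=4p^2w,\qquad d=mw=4p^2w^2,\qquad\gamma=\frac1{2\sqrt d},\qquad\lambda_b=\tfrac23(1-\gamma)^{b-1},
\]
and let $D=\diag(\lambda_1I_w,\dots,\lambda_mI_w)$.
Since $m\gamma=p$ and $\gamma\le1/4$, both class covariances lie between $\frac13e^{-4p/3}I\succeq e^{-3p}I$ and $I$.
Assumption~\ref{ass} therefore holds whenever $3p\le\ell$.

The next lemma shows that the first stage of Algorithm~\ref{alg:refine} approximately recovers the eigenspaces of $D$.
The bias of the sample eigenvalues can exceed the gaps between the $\lambda_b$, so we remove it by passing to a Schur complement.

\begin{lemma}[Matching the eigenspaces]\label{lem:eig}
Let $W$ be the second moment matrix of $\nu\ge Cwd\log d$ independent $\N(0,I_d)$ vectors.
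Write $D^{1/2}WD^{1/2}=\hat U\hat\Lambda\hat U^T$ with decreasing eigenvalues, and put $T=\hat\Lambda^{-1/2}\hat U^TD^{1/2}$.
With probability at least $0.999$, we have $\|T\|\le2$ and $\|T-O\|_F\le\sqrt d/6$ for some orthogonal $O$ commuting with $D$.
\end{lemma}
\begin{proof}
We use the following bound of \citet{KLo}.
For $u\ge1$, with probability at least $1-e^{-u}$, the second moment matrix $\hat\Sigma$ of $\nu$ independent $\N(0,\Sigma)$ vectors satisfies
\begin{equation}\label{eq:cov}
\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max(\sqrt\xi,\xi),\qquad\xi=\frac{\tr\Sigma/\|\Sigma\|+u}{\nu}.
\end{equation}
Put $\delta=1/250$.
By \eqref{eq:cov}, $\|W-I\|\le\delta$ with probability at least $0.9995$.

\emph{Eliminating the large directions.}
Fix a block $b$ and put $r_j=\lambda_b/D_{jj}$.
Then $r_j=1$ on block $b$, and $|1-r_j|\ge\gamma$ elsewhere.
Partition the indices into $\mathsf h=\{j:r_j<\gamma\}$, which may be empty, and its complement $\mathsf l$.
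Define
\[
\Xi(\lambda)=W_{\mathsf{ll}}-W_{\mathsf{lh}}\big(W_{\mathsf{hh}}-\lambda D_{\mathsf{hh}}^{-1}\big)^{-1}W_{\mathsf{hl}},
\qquad G=\diag(|1-r_j|+\gamma)_{j\in\mathsf l},
\]
and let $\alpha=1-|\mathsf h|/\nu\in[1/2,1]$.
The Schur complement $\nu\,\Xi(0)$ has the Wishart distribution with identity scale and $\alpha\nu$ degrees of freedom \citep[Theorem~3.2.10]{Mui}.

We have $\|G^{-1}\|=1/\gamma$.
On block $b+k$, $|1-r_j|\ge k\gamma$.
On block $b-k$, $|1-r_j|\ge\min(k\gamma,1)/2$, and this block lies in $\mathsf l$ only if $k\le\gamma^{-1}\log(1/\gamma)$.
Summing over blocks gives $\tr G^{-1}\le Cw\gamma^{-1}\log d$.
Apply \eqref{eq:cov} to $\Sigma=G^{-1}$, with $\alpha\nu$ vectors and $u=C\log d$.
With probability at least $0.9995$, simultaneously for all $b$,
\[
\big\|G^{-1/2}\big(\Xi(0)/\alpha-I\big)G^{-1/2}\big\|\le C\gamma^{-1}\sqrt{w\log d/\nu}\le\delta/2 .
\]
Assume from now on that both events hold.

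For $0\le\lambda\le2\lambda_b$ we have $\|\lambda D_{\mathsf{hh}}^{-1}\|\le2\gamma$, and so $W_{\mathsf{hh}}-\lambda D_{\mathsf{hh}}^{-1}\succeq I/2$.
Also $\|W_{\mathsf{hl}}\|\le\delta$.
The resolvent identity gives $\|\Xi(\lambda)-\Xi(0)\|\le8\delta^2\gamma$.
Hence, for $\lambda=\alpha\rho\lambda_b$ with $|\rho-1|\le\gamma/4$,
\begin{equation}\label{eq:schur}
\alpha^{-1}G^{-1/2}\big(\Xi(\lambda)-\lambda D_{\mathsf{ll}}^{-1}\big)G^{-1/2}=J_\rho+\Delta_\rho,
\qquad J_\rho=\diag\Big(\frac{1-\rho r_j}{G_{jj}}\Big),\qquad\|\Delta_\rho\|\le\delta .
\end{equation}
Outside block $b$, we have $r_j\gamma/4\le|1-r_j|/2$ and $G_{jj}\le2|1-r_j|$.
The corresponding entries of $J_\rho$ thus have the sign of $1-r_j$ and absolute value at least $1/4$.

\emph{Eigenvalues.}
At $\rho=1\pm\gamma/4$, the entries of $J_\rho$ on block $b$ equal $\mp1/4$.
At these two values, $J_\rho+\Delta_\rho$ has the same inertia as $J_\rho$.
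The matrix $\hat\Lambda-\lambda I$ is congruent to $W-\lambda D^{-1}$.
In turn, this matrix is congruent to the direct sum of its positive definite $\mathsf{hh}$ block and the matrix in \eqref{eq:schur}.
So the number of sample eigenvalues above $\lambda$ is $(b-1)w$ at $\rho=1+\gamma/4$, and $bw$ at $\rho=1-\gamma/4$.
Every sample eigenvalue $\hat\lambda$ whose index lies in block $b$ therefore equals $\alpha\rho\lambda_b$ for some $\rho$ with $|\rho-1|\le\gamma/4$.

\emph{Eigenvectors.}
The corresponding row $v^T$ of $T$ satisfies $(W-\hat\lambda D^{-1})v=0$.
The equations indexed by $\mathsf h$ give $\|v_{\mathsf h}\|\le2\delta\|v\|$.
Eliminating $v_{\mathsf h}$ shows that $y=G^{1/2}v_{\mathsf l}$ satisfies $J_\rho y=-\Delta_\rho y$.
Write $y'$ for the part of $y$ on block $b$ and $y''$ for the rest.
Then $\|y''\|/4\le\delta(\|y'\|+\|y''\|)$, so
\[
\|y''\|\le8\delta\|y'\|\le8\delta\sqrt\gamma\,\|v\| .
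\]
Since $G\succeq\gamma I$, the part of $v$ outside block $b$ has norm at most $10\delta\|v\|$.

Finally, $T^TT=W^{-1}$, so the singular values of $T$ lie in $[1-\delta,1+\delta]$.
The block diagonal part $T_0$ of $T$ thus satisfies $\|T-T_0\|_F\le20\delta\sqrt d$.
By Mirsky's inequality, the vector of singular values of $T_0$ is within Euclidean distance $21\delta\sqrt d$ of $(1,\dots,1)$.
Let $O$ consist of orthogonal polar factors of the blocks of $T_0$.
Then $\|T-O\|_F\le41\delta\sqrt d\le\sqrt d/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a large absolute constant $C_2$, set
\[
n'=\frac{n}{C_2\log n},\qquad p=\big\lfloor\min(\ell/3,\sqrt{n'})\big\rfloor,\qquad w=\big\lfloor(n'/p^2)^{1/3}\big\rfloor,
\]
and let $\mathcal F=\{P^E:E\in\mathcal E\}$.
For $n\ge n_0$ we have $p,w\ge1$, $3p\le\ell$, and $wd=4p^2w^3\le4n'\le n$.
Also $d\ge(pn')^{2/3}$, and $p\ge\ell/(C\sqrt{\log n})$ because $\ell\le\sqrt n$.
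Hence
\[
d^2\ge\frac{(n\ell)^{4/3}}{C\log^2n},
\]
and the second claim follows from Lemma~\ref{lem:pair}(b).

For the first claim, let the target inputs be $x=RD^{1/2}z$.
With probability at least $0.999$, the first half of the sample contains $\nu=\lfloor n/5\rfloor$ inputs of class 1.
By the choice of $C_2$, Lemma~\ref{lem:eig} applies to this $\nu$.
The sample eigenvectors rotate with the data, so the algorithm computes $\hat z=Tz$ with $T$ as in that lemma.
On the event of the lemma, $X=O^TT$ satisfies the conditions of Lemma~\ref{lem:pair}(a).
Some rule $f_{O,\theta}$ then has error at most $0.002$.

For a fixed input, these rules test the sign of a polynomial of degree two in $dw+1$ parameters, namely $\theta$ and the entries of the blocks of $O$.
Their VC dimension is therefore at most $Cdw$ \citep{GJ}.
Empirical risk minimization on the independent second half has expected excess error at most $C\sqrt{dw/n}\le0.002$ \citep{BBL}.
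Adding the two failure probabilities, the expected error is at most $0.006$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:six}}\label{app:six}
We use the standard construction of quantum expanders from group representations \citep{Har}.
The group $GL_3(\mathbb Z)$ is generated by four involutions: two coordinate transpositions, $\diag(-1,1,1)$, and $(I+e_1e_2^T)\diag(-1,1,1)$.
For a prime $p$, it acts doubly transitively on the projective plane over $\mathbb F_p$.
The real functions on this plane with sum zero form a space of even dimension $d=p^2+p$.
On this space the generators act by symmetric orthogonal matrices $J_1,\dots,J_4$.
By double transitivity, only scalar matrices commute with all four.
The group has Kazhdan's property (T) \citep{BHV}.
Applied to the conjugation action on matrices, this gives, uniformly in $p$,
\begin{equation}\label{eq:T}
\min_{\xi\in\R}\|X-\xi I\|_F\le C\max_i\|XJ_i-J_iX\|_F\quad\text{for all }X .
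\end{equation}

Take $p$ large.
Let classes 1 and 2 be those of $P^E$ with $D=\frac23I$ and $E\in\mathcal E$, each with weight $0.495$.
Add the four classes $\N(0,(2I+J_i)/3)$, each with weight $0.0025$.
All covariance spectra lie in $[1/3,1]$.
The added classes do not depend on $E$, so a learner can simulate them.
By Lemma~\ref{lem:pair}(b), any learner with at most $d^2/C$ samples has error at least $0.99\cdot0.49>0.48$ on some member.

Now suppose the source is known, and fix a small absolute constant $\eta>0$.
Let $n$ be a large constant multiple of $d$.
By \eqref{eq:cov}, half of the sample estimates the four added target covariances to Frobenius error $\eta\sqrt d$, with probability at least $0.999$.
Choose any orthogonal $\hat R$ that maps the four source covariances to within $\eta\sqrt d$ of these estimates.
The true rotation $R$ is one such choice.

The matrix $X=\hat R^TR$ satisfies $\|XJ_i-J_iX\|_F\le6\eta\sqrt d$.
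Since $X$ is orthogonal, \eqref{eq:T} shows that $X$ or $-X$ is within $C\eta\sqrt d\le\sqrt d/6$ of $I$ in Frobenius norm.
By Lemma~\ref{lem:pair}(a), some threshold on $x^T\hat RE\hat R^Tx$ has error at most $0.002$ on classes 1 and 2.
The other half of the sample selects a threshold with expected excess error at most $0.002$.
Counting the added classes and the failure event as errors, the total is at most $0.02$. \qed

\end{document}
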